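\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newcommand{\var}{\mathrm{expvar}}
\newcommand{\vopt}{\var_{proj}^{opt}}
\newcommand{\voptw}{\var_{proj,w}^{opt}}
\newcommand{\vqr}{\var_{proj}^{QR}}
\newcommand{\vup}{\var_{proj}^{UP}}
\newcommand{\vsub}{\var_{subsp}}
\newcommand{\vres}{\var_{res}}
\newcommand{\vdamp}{\var_{\epsilon}}
\newcommand{\vpca}{\lambda_1+\dots+\lambda_m}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\spann}{\mathrm{span}}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}

\title{Explained variance block PCA: characterization of the objective functions, absence of spurious local maxima and exact stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The principal components of a data matrix $A$ can be obtained without orthogonality constraints, by maximizing over unit norm loadings $Z$ a measure of the variance explained by the correlated components $Y=AZ$. \citet{CC24} examined six measures and retained two, the QR and the weighted optimal projected variances, because the SVD solution is their only global maximizer. We strengthen this result in three ways. First, we characterize all the measures which are exact at the SVD solution and have no other maximizer: they are those which stay strictly below the optimal projected variance on correlated components. Second, we show that for the two retained measures the SVD solution is the only \emph{local} maximizer, and even the only second order stationary point. The same holds for two new measures which need neither weights nor an ordering of the components, one of them within a factor $1+\epsilon$ of the largest possible measure. Third, we compute the exact worst case error on each loading in terms of the deficit in weighted explained variance.
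\end{abstract}

\noindent\textbf{Keywords:} PCA, explained variance, correlated components, block optimization, local maxima, error bounds.

\section{Introduction}

Principal Component Analysis (PCA) summarizes an $n\times p$ data matrix $A$ by $m<p$ components $Y=AZ$. When the loadings $Z$ are required to be sparse, orthogonality is hard to enforce and the components become correlated. The sum $\|Y\|_F^2$ of their variances then counts some information several times. Corrected measures $\var(Y)$ of the explained variance were given by \citet{ZHT06} and \citet{SH08}, and \citet{CC17,CC24} proposed to turn such a measure into the block PCA formulation
\begin{equation}\label{block}
\max_{\|z_j\|=1,\ j=1\dots m}\var(AZ),
\end{equation}
in which no orthogonality constraint remains. The main result of \citet[Propositions 6.2 and 6.3]{CC24} is that, out of six definitions, two have the singular value decomposition (SVD) solution as their unique global maximizer. One is the QR projected variance, which depends on the order of the components. The other is a weighted version of the optimal projected variance
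\begin{equation}\label{opt}
\vopt(Y)=\max_{X^TX=I_m}\sum_{j=1}^m\langle y_j,x_j\rangle^2 .
\end{equation}
This result concerns six particular functions and their exact global maximizers. It does not say whether an ascent method can be trapped elsewhere, nor how good the loadings are when the maximum is only approached.

We start by replacing the list of six by a necessary and sufficient condition (Theorem~\ref{thm:char}). A function of $Y$ which is exact on orthogonal components has the SVD solutions as its only maximizers, for all data, if and only if it is strictly smaller than $\vopt(Y)$ on correlated components. Consequently no convex function qualifies, and no projected variance based on a continuous, rotation invariant and order independent rule.

Next we pass from global to local maximizers (Theorem~\ref{thm:local}). For every data matrix, from any loadings other than an SVD solution there is a curve along which the objective increases at least quadratically. We prove this for:
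\begin{itemize}
\item[-] the QR projected variance, taken in a fixed order, and the optimal projected variance with strictly decreasing weights;
\item[-] a \emph{residual} explained variance, which is unweighted, order independent and rational in $Y$;
\item[-] a \emph{damped} explained variance, which is unweighted, order independent, and lies between $\vopt/(1+\epsilon)$ and $\vopt$.
\end{itemize}
This property is strictly stronger than uniqueness of the global maximizer, as the weighted polar variance shows (Proposition~\ref{prop:up}).

Last, for the weighted optimal projected variance, we find the largest possible angle between each loading and the corresponding singular vector, for every value of the deficit in the objective (Theorem~\ref{thm:stab}).

Some of our tools are known. Problem \eqref{opt} is the real case of minimum error discrimination of linearly independent pure quantum states, and Lemma~\ref{lem:dual} below restates the duality and optimality conditions of \citet{YKL75}, \citet{Bel75} and \citet{Moc06}; see also \citet{SG14}. The weighted case of Theorem~\ref{thm:local} is obtained by reduction to the cost function of \citet{Bro91}, whose critical points are classical. Absence of spurious local optima is known for other formulations of PCA, such as linear autoencoders \citep{BH89,BLSG20} and the programs of \citet{HE18}. These objectives involve a decoder or the loadings themselves, and are not functions of the components alone. Gram--Schmidt type utilities on unit vectors also appear in the game formulation of \citet{GMVG21}, where each loading has its own objective.

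Section~\ref{sec:def} sets the notation and the conditions under study. Section~\ref{sec:char} contains the characterization, and Section~\ref{sec:new} the two new definitions. Sections~\ref{sec:local} and~\ref{sec:stab} deal with local maximizers and near maximizers. The longer proofs are gathered in the Appendix.

\section{Conditions on an explained variance}\label{sec:def}

The integers $2\le m<p$ and $n\ge m$ are fixed. A \emph{data matrix} is any real $n\times p$ matrix $A$ of rank $r\ge m$. (For centered variables, replace $\mathbb R^n$ by the hyperplane of centered vectors.) Let $v_1,\dots,v_p$ be an orthonormal eigenbasis of $C=A^TA$, with eigenvalues $\lambda_i=\sigma_i^2$ in nonincreasing order, and let $u_i=Av_i/\sigma_i$ for $i\le r$.

Loadings $Z=[z_1\dots z_m]$ always have unit norm columns. They are \emph{admissible} if $Y=AZ$ has rank $m$. They form an \emph{SVD solution} if they are orthonormal eigenvectors of $C$ with eigenvalues $\lambda_1,\dots,\lambda_m$ in some order, and an \emph{ordered} SVD solution if moreover $Cz_j=\lambda_jz_j$. When $\sigma_1>\dots>\sigma_{m+1}$, an SVD solution is $[v_1\dots v_m]$ up to signs and a permutation. We call $Y$ \emph{orthogonal} if $Y^TY$ is diagonal, and \emph{correlated} otherwise.

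The letter $X$ always denotes an $n\times m$ matrix with orthonormal columns. The Cauchy--Schwarz inequality and the maximum principle of \citet{Fan49} give
\begin{equation}\label{fan}
\sum_{j}\langle Az_j,x_j\rangle^2\le\sum_j\|A^Tx_j\|^2\le\vpca .
\end{equation}

A rule which associates to $Y$ an orthonormal basis $X$ of $\spann\{Y\}$ defines the \emph{projected variance} $\sum_j\langle y_j,x_j\rangle^2$. The QR decomposition $Y=XR$ and the polar decomposition $Y=XP$ give
\[
\vqr(Y)=\sum_jr_{jj}^2,\qquad \vup(Y)=\sum_jp_{jj}^2 .
\]
The first is the adjusted variance of \citet{ZHT06}; we take the columns in their given order and $r_{jj}>0$. For weights $w_1\ge\dots\ge w_m>0$ (the $\mu_j^2$ of \citealp{CC24}), the weighted optimal projected variance is defined for $Y$ of any rank by
\[
\voptw(Y)=\max_X\sum_jw_j\langle y_j,x_j\rangle^2 .
\]

Let $F$ be a function of the loadings, not necessarily differentiable. We say that $Z$ is \emph{second order stationary} for $F$ if there is no smooth curve of loadings with $Z(0)=Z$ such that, for some $c>0$,
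\begin{equation}\label{ascent}
F(Z(t))\ge F(Z)+ct^2\quad\text{for all small }t>0 .
\end{equation}
Such a curve is called an \emph{ascent curve}. Every local maximizer is second order stationary. When $F$ is $C^2$, the definition means that its gradient on the product of spheres vanishes and that its Hessian is negative semidefinite.

Now let $\var$ be an arbitrary real function on the $n\times m$ matrices of rank $m$. Each of the following conditions is required for all data matrices, with $Z$ ranging over the admissible loadings.
\begin{itemize}
\item \textbf{Condition 1:} $\var(AZ)=\vpca$ when $Z$ is an SVD solution.
\item \textbf{Condition 2:} $\var(AZ)\le\vpca$.
\item \textbf{Condition 3:} $\var(Y)\le\|Y\|_F^2$, strictly when $Y$ is correlated.
\item \textbf{Condition 4:} the global maximizers of $Z\mapsto\var(AZ)$ are exactly the SVD solutions.
\item \textbf{Condition 5:} its second order stationary points are exactly the SVD solutions.
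\end{itemize}
Conditions 1 to 3 are the compatibility conditions of \citet{CC24}, and Condition 4 is their criterion for \eqref{block} to be a formulation of PCA. As in that criterion, we allow every order of the singular vectors in Condition 1. Under Conditions 1 and 2, Condition 5 implies Condition 4.

If $Y$ is orthogonal, then $Z=[I_m\ 0]^T$ is an SVD solution for $A=[Y\ 0]$. Hence Condition 1 is equivalent to
\begin{equation}\label{exact}
\var(Y)=\|Y\|_F^2\quad\text{for all orthogonal }Y .
\end{equation}

\section{Explained variances which select the SVD solution}\label{sec:char}

The starting point is that any components, however correlated, achieve equality in \eqref{fan} for a suitable data matrix.

\begin{Lemma}[Dual form of the optimal projected variance]\label{lem:dual}
Let $Y$ have rank $m$.
\begin{enumerate}
\item There are a data matrix $A$ of rank $m$ and loadings $Z$ such that $Y=AZ$ and $\vopt(Y)=\|A\|_F^2=\vpca$.
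\item Let $X$ satisfy $d_j=\langle y_j,x_j\rangle\ge0$ for all $j$, and let $D=\diag(d_j)$. Then $X$ is optimal in \eqref{opt} if and only if $YD=XB$ with $B$ symmetric positive definite.
\end{enumerate}
\end{Lemma}

As said in the introduction, this is known in another language. A short proof is given in Section~\ref{app:dual}.

\begin{Theorem}[Characterization]\label{thm:char}
Let $\var$ satisfy Condition 1.
\begin{enumerate}
\item Condition 2 holds if and only if $\var(Y)\le\vopt(Y)$ for all $Y$. In that case Condition 3 holds too.
\item Condition 4 holds if and only if $\var(Y)<\vopt(Y)$ for all correlated $Y$.
\end{enumerate}
\end{Theorem}

\begin{proof}
In point 1, the ``if'' part is \eqref{fan}, and the ``only if'' part is Condition 2 applied to the data matrix of Lemma~\ref{lem:dual}. Condition 3 follows since $\vopt(Y)\le\|Y\|_F^2$, with equality only if each $y_j$ is parallel to $x_j$ for some $X$.

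Assume Condition 4. Together with Condition 1 it gives Condition 2, so $\var\le\vopt$. If equality held at a correlated $Y$, the loadings of Lemma~\ref{lem:dual} would be a maximizer which is not an SVD solution.

Conversely, assume the strict inequality. By \eqref{exact} and point 1, Condition 2 holds, so the SVD solutions are maximizers. If $Z$ is any maximizer, \eqref{fan} shows that $Y=AZ$ cannot be correlated. Thus $Y$ is orthogonal and $\|Y\|_F^2=\vpca$. With $x_j=y_j/\|y_j\|$ there is equality throughout \eqref{fan}, whence $A^Tx_j=\|y_j\|z_j$ and $Cz_j=\|y_j\|^2z_j$. Moreover $\|y_j\|^2\langle z_j,z_k\rangle=\langle y_j,y_k\rangle=0$ for $j\ne k$. The $z_j$ are therefore orthonormal eigenvectors whose eigenvalues add up to $\vpca$, that is, an SVD solution.
\end{proof}

For instance, by Lemma~\ref{lem:dual} the QR basis is optimal only if the triangular matrix $RD$ is symmetric, which forces $Y$ to be orthogonal. This recovers Proposition 6.2 of \citet{CC24}. The theorem also shows that the failures of $\vopt$ and $\vup$ observed there are instances of two general obstructions.

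\begin{Proposition}\label{prop:nogo}\leavevmode
\begin{enumerate}
\item The only convex function on $\mathbb R^{n\times m}$ which satisfies Conditions 1 and 2 is $\vopt$. Hence no convex function satisfies Conditions 1 and 4.
\item Let $Y\mapsto X(Y)$ be a continuous rule such that $X(Y)=Y$ when $Y^TY=I_m$, and $X(OY\Pi)=OX(Y)\Pi$ for every isometry $O$ of $\mathbb R^n$ and every permutation matrix $\Pi$. Its projected variance does not satisfy Condition 4.
\end{enumerate}
\end{Proposition}

\begin{proof}
1. The function $\vopt$ is convex as a maximum of convex functions. Let $\var$ be convex and satisfy Conditions 1 and 2, so that $\var\le\vopt\le\|\cdot\|_F^2$. Given $Y$ of rank $m$, take an optimal $X$ and $D$ as in Lemma~\ref{lem:dual}. The matrix $Y_0=XD$ is orthogonal of rank $m$, so $\var$ touches $\|\cdot\|_F^2$ from below at $Y_0$, and its subgradient there is $2Y_0$. Thus
\[
\var(Y)\ge2\,\tr(Y_0^TY)-\|Y_0\|_F^2=\sum_jd_j^2=\vopt(Y).
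\]
The equality extends to all $Y$ by continuity.

2. Let $J$ be the $m\times m$ matrix of ones and $Y=X_0(I_m+tJ)$, with $X_0^TX_0=I_m$ and $t>0$. These components are correlated. For each $\Pi$, the matrices $Y\Pi$ and $Y$ have the same Gram matrix, so $Y\Pi=OY$ for some isometry $O$. Hence $M=X(Y)^TY$ satisfies $\Pi^TM\Pi=M$ for all $\Pi$. It is therefore symmetric with a constant diagonal entry $d$. By continuity it is positive definite for small $t$. Then $Y(dI_m)=X(Y)(dM)$, so $X(Y)$ is optimal by Lemma~\ref{lem:dual}, and the loadings of that lemma are a maximizer with correlated components.
\end{proof}

\paragraph{Definitions which also use the loadings.}
The remaining three definitions of \citet{CC24} are functions of the pair $(Y,Z)$. For such functions the role of $\vopt$ is played by the variance $\vsub=\tr\{Y^TY(Z^TZ)^{-1}\}$ of \citet{SH08}. It is at most $\vpca$ by Fan's principle, with equality for the data matrix $A=Y(Z^TZ)^{-1}Z^T$. For this matrix, $Z$ is an SVD solution exactly when $Y$ and $Z$ both have orthogonal columns. With this $A$ in place of that of Lemma~\ref{lem:dual}, the proof of Theorem~\ref{thm:char} gives the following under Condition 1. Condition 2 is equivalent to $\var\le\vsub$, and Condition 4 to this inequality being strict unless $Y$ and $Z$ both have orthogonal columns.

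\section{Residual and damped explained variances}\label{sec:new}

The QR projected variance depends on the order of the components, and unequal weights violate Condition 1. To avoid both defects we look outside the two families of Proposition~\ref{prop:nogo}.

\paragraph{Residual explained variance.}
We credit each component with the part of its variance that the others cannot predict, which is the anti-image variance of \citet{Gut53}:
\[
\vres(Y)=\sum_je_j,\qquad e_j=\mathrm{dist}^2\big(y_j,\spann\{y_k,\,k\ne j\}\big)=\frac1{[(Y^TY)^{-1}]_{jj}} .
\]
This function is smooth and explicit, but it gives little credit to nearly collinear components.

\paragraph{Damped explained variance.}
In order to stay close to $\vopt$, we damp each term of \eqref{opt} by the variance lost in the projection. For $\epsilon>0$ and $s>0$ let
\[
\varphi(s,Y)=\max_X\sum_j\frac{\langle y_j,x_j\rangle^2}{s+\epsilon\,\big(\|y_j\|^2-\langle y_j,x_j\rangle^2\big)} ,
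\]
and define $\vdamp(Y)$ as the solution $s$ of $\varphi(s,Y)=1$. The choice $\epsilon=0$ would give back $\vopt$.

\begin{Lemma}[Residual and damped variances]\label{lem:new}
The functions $\vres$ and $\vdamp$ are well defined, continuous and homogeneous of degree two. They are invariant under isometries of $\mathbb R^n$ and under permutations and sign changes of the components. They satisfy Conditions 1, 2 and 3, and
\begin{equation}\label{sandwich}
\frac{\vopt(Y)}{1+\epsilon}\le\vdamp(Y)\le\vopt(Y).
\end{equation}
\end{Lemma}

\begin{proof}
The function $\varphi$ is continuous, and strictly decreasing in $s$. Let $s_0=\max_j\|y_j\|^2$. Aligning $x_j$ with a longest component gives $\varphi(s_0,Y)\ge1$, while $\varphi(s,Y)\le\vopt(Y)/s$. So there is a unique root $s$, continuous in $Y$, and $s_0\le s\le\vopt(Y)$. At this root all the denominators are at most $(1+\epsilon)s$, which gives the left inequality in \eqref{sandwich}. Homogeneity and invariance are clear from the definitions.

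If $Y$ is orthogonal, then $\varphi(s,Y)=\|Y\|_F^2/s$ and $e_j=\|y_j\|^2$, so both functions satisfy \eqref{exact}. Finally $e_j\le r_{jj}^2$ gives $\vres\le\vqr\le\vopt$, and Theorem~\ref{thm:char} applies.
\end{proof}

\section{Local maximizers of the block PCA formulations}\label{sec:local}

The next theorem makes no assumption on the multiplicities of the singular values.

\begin{Theorem}[No spurious local maximizers]\label{thm:local}\leavevmode
\begin{enumerate}
\item For every data matrix and all weights $w_1\ge\dots\ge w_m>0$, each second order stationary point of $Z\mapsto\voptw(AZ)$, admissible or not, is a global maximizer, with value $\sum_jw_j\lambda_j$. If the weights are strictly decreasing, these points are exactly the ordered SVD solutions.
\item The functions $\vqr$, $\vres$ and $\vdamp$, for every $\epsilon>0$, satisfy Conditions 1 to 5.
\end{enumerate}
\end{Theorem}

The proof is given in Section~\ref{app:qr} for $\vqr$ and $\vres$, and in Section~\ref{app:opt} for $\voptw$ and $\vdamp$.

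By Theorem~\ref{thm:char}, an explained variance which satisfies Conditions 1 and 2 never exceeds $\vopt$, and $\vopt$ itself fails Condition 4. In view of \eqref{sandwich}, an arbitrarily small relative loss is enough to obtain all five conditions together with order independence.

\paragraph{Column pivoting.}
\citet{CC24} also consider a QR decomposition in which the longest remaining component is selected at each step. Near loadings for which this selection has no ties, the resulting variance is $\vqr$ in a fixed order, so the theorem applies there. We make no claim at ties.

\paragraph{The polar rule.}
The weighted polar variance $\sum_jw_jp_{jj}^2$ is at most $\voptw$, with equality on orthogonal components. So for strictly decreasing weights, its global maximizers are exactly the ordered SVD solutions. Its local maximizers behave differently.

\begin{Proposition}\label{prop:up}
For any positive weights there is a data matrix with $\sigma_1>\dots>\sigma_{m+1}$ for which every SVD solution, in any of the $m!$ orders, is a strict local maximizer of $\sum_jw_jp_{jj}^2$. Unless the weights are all equal, some of them are not global maximizers.
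\end{Proposition}

The proof is in Section~\ref{app:up}. With equal weights, the polar rule fails Condition 4 by Proposition~\ref{prop:nogo}. So no choice of weights repairs it.

\section{Near maximizers of the weighted formulation}\label{sec:stab}

We measure the deficit of the loadings $Z$ and the error on the $j$-th loading by
\[
\delta(Z)=\sum_jw_j\lambda_j-\voptw(AZ),\qquad\theta_j(Z)=\arccos|\langle z_j,v_j\rangle| .
\]
Set $w_k=0$ for $k>m$. For $j\le m$, let $\mathcal N_j=\{j-1,j+1\}\setminus\{0\}$ and
\[
\Delta_{jk}=(w_j-w_k)(\lambda_j-\lambda_k),\qquad\Delta_j=\min_{k\in\mathcal N_j}\Delta_{jk}.
\]

\begin{Theorem}[Exact stability]\label{thm:stab}
Let $j\le m$. For $0\le\delta<\Delta_j$,
\begin{equation}\label{modulus}
\max_{Z:\ \delta(Z)\le\delta}\tan^2\theta_j(Z)=\frac{\delta}{w_j\lambda_j-\delta}\ \max_{k\in\mathcal N_j}\Big(1+\frac{w_j\lambda_k}{\Delta_{jk}-\delta}\Big).
\end{equation}
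For $\delta\ge\Delta_j$ there are loadings with $\delta(Z)\le\delta$ and $\theta_j(Z)=\pi/2$. If $\Delta_j>0$, the largest constant such that $\delta(Z)\ge\kappa_j\sin^2\theta_j(Z)$ for all loadings is $\kappa_1=\Delta_{12}$ for $j=1$, and
\begin{equation}\label{kappa}
\kappa_j=\min\Big\{\Delta_{j,j+1},\ \frac{w_j\lambda_j\,\Delta_{j,j-1}}{w_j\lambda_{j-1}+\Delta_{j,j-1}}\Big\}\quad\text{for }j\ge2 .
\end{equation}
\end{Theorem}

The proof is in Section~\ref{app:stab}. The case $\delta=0$ is the uniqueness statement in Proposition 6.3 of \citet{CC24}, where the hypothesis $\sigma_m>\sigma_{m+1}$ is to be understood. For orthonormal loadings, the distance to the principal \emph{subspace} is bounded in terms of the variance deficit by the curvature lemma of \citet{VL13}. Formula \eqref{modulus} needs no orthogonality, controls each loading separately, and is attained for every $\delta$. The upper bound remains valid when the deficit is computed with any other weighted projected variance, since this only increases the deficit.

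\section{Conclusion}

The optimal projected variance is the largest explained variance compatible with PCA, and the only convex one. The compatible definitions which give a block PCA formulation are exactly those that stay strictly below it on correlated components. The two formulations retained by \citet{CC24}, as well as the residual and damped ones, have no local maximizer other than the SVD solutions, and for the weighted formulation the worst case error on each loading is known exactly.

We have not settled the case of the pivoted QR variance at ties. The damped variance has no closed form and we do not claim that it is differentiable, so it also remains open whether a smooth, order independent function can satisfy both \eqref{sandwich} and Conditions 1 to 5.

\section{Appendix}

\subsection{Proof of Lemma \ref{lem:dual}}\label{app:dual}

Suppose first that $YD=XB$ with $B$ symmetric positive definite. Then $B=X^TYD$, so $b_{jj}=d_j^2>0$. Define
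\[
A=\big[XB^{1/2}\ \ 0\big],\qquad Z=\begin{bmatrix}B^{1/2}D^{-1}\\0\end{bmatrix}.
\]
We have $AZ=Y$, $\|z_j\|^2=b_{jj}/d_j^2=1$ and $\|A\|_F^2=\tr B=\sum_jd_j^2$. By \eqref{fan}, $\vopt(Y)\le\sum_jd_j^2$. So $X$ is optimal, and $A,Z$ are as required in point 1.

An optimal $X$ exists by compactness, and we can choose signs so that $d_j\ge0$. It remains to show that any such $X$ has the stated form. For any other $X'$, with $d'_j=\langle y_j,x'_j\rangle$, the Cauchy--Schwarz inequality and optimality give
\[
\tr(X'^TYD)=\sum_jd'_jd_j\le\sum_jd_j^2=\tr(X^TYD).
\]
Let $YD=\sum_is_ia_ib_i^T$ be an SVD with $s_i>0$. The maximum of $\tr(X'^TYD)=\sum_is_i\langle a_i,X'b_i\rangle$ is $\sum_is_i$, so $Xb_i=a_i$ for all $i$. Hence $YD=XB$, where $B=\sum_is_ib_ib_i^T$ is positive semidefinite.

Let $I=\{j:d_j=0\}$. For $j\in I$ we have $b_{jj}=0$, so row $j$ of $B$ vanishes. The independent vectors $y_k$, $k\notin I$, therefore lie in $S=\spann\{x_k,\,k\notin I\}$, and they span it. Suppose that $j\in I$; then $y_j\notin S$. Replace the $x_i$, $i\in I$, by orthonormal vectors of $S^\perp$, with $x_j$ along the projection of $y_j$. This strictly increases the sum in \eqref{opt}, a contradiction. So $D$ is invertible, and $B$ has rank $m$. \qed

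\subsection{Proof of Theorem \ref{thm:local} for the QR and residual variances}\label{app:qr}

Both functions satisfy Conditions 1 to 3, so the SVD solutions are global maximizers. Let $Z$ be admissible and second order stationary. We must show that it is an SVD solution.

Put $G=Z^TCZ$ and $H=Z^TZ$. Both objectives are smooth functions of $G$, with differential $\tr(L\,dG)$ for a symmetric matrix $L$. The first order condition on the product of spheres reads
\begin{equation}\label{kkt}
CZL=Z\Gamma,\quad\text{hence}\quad GL=H\Gamma,\qquad\Gamma\text{ diagonal}.
\end{equation}
We first show that $G$ is diagonal. In both cases an ascent curve will come from the rotation of two loadings,
\begin{equation}\label{rot}
z_j(t)=\cos t\,z_j+\sin t\,z_k,\qquad z_k(t)=-\sin t\,z_j+\cos t\,z_k .
\end{equation}

\paragraph{QR variance.}
Differentiating $G=R^TR$ shows that the diagonal entries of $R^{-T}dG\,R^{-1}$ are $2\,dr_{jj}/r_{jj}$. So $L=R^{-1}ER^{-T}$ with $E=\diag(r_{jj}^2)$, and \eqref{kkt} becomes $R^TER^{-T}=H\Gamma$. The left side is lower triangular with diagonal $E$, and $H$ has unit diagonal. Hence $\Gamma=E$, and the symmetric matrix $H$ is triangular. It follows that $H=I_m$ and $R^TE=ER^T$, that is,
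\[
r_{jk}\ne0\ \Longrightarrow\ r_{jj}=r_{kk}.
\]

Suppose that $R$ is not diagonal, and choose $j<k$ with $r_{jk}\ne0$ and $k-j$ minimal. Write $Y=XR$. By minimality, the projections of $y_j,\dots,y_k$ on the orthogonal complement of $y_1,\dots,y_{j-1}$ are
\[
r_{jj}x_j,\qquad r_{ll}x_l\quad(j<l<k),\qquad r_{jk}x_j+r_{kk}x_k .
\]
Apply \eqref{rot}, which keeps unit norms because $H=I_m$. The first and last projections stay in the plane of $x_j,x_k$, so $r_{ll}$ is unchanged for $j<l<k$. It is also unchanged for $l<j$ and $l>k$, since neither $y_l$ nor the span of its predecessors moves. As $\det G$ is constant, so is the product $r_{jj}(t)r_{kk}(t)$. Moreover
\[
r_{jj}(t)^2=(r_{jj}\cos t+r_{jk}\sin t)^2+r_{kk}^2\sin^2t .
\]
Since $r_{jj}=r_{kk}$ at $t=0$, we get $r_{jj}'(0)=r_{jk}=-r_{kk}'(0)$, and the objective increases by
\[
\big(r_{jj}(t)-r_{kk}(t)\big)^2=4r_{jk}^2t^2+O(t^3).
\]
This is an ascent curve. So $R$ and $G$ are diagonal.

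\paragraph{Residual variance.}
Now let $E=\diag(e_j)$. From $de_j=e_j^2[G^{-1}dG\,G^{-1}]_{jj}$ we get $L=G^{-1}E^2G^{-1}$, and \eqref{kkt} becomes $E^2G^{-1}=H\Gamma$. The diagonal entries give $\Gamma=E$, so
\[
h_{jk}=\frac{e_j^2}{e_k}\,[G^{-1}]_{jk}.
\]
Suppose that $[G^{-1}]_{jk}\ne0$ for some $j\ne k$. The symmetry of $H$ forces $e_j=e_k=:e$. The principal submatrices of $H$ and of $eG^{-1}$ on $\{j,k\}$ are then both equal to $\left(\begin{smallmatrix}1&h\\h&1\end{smallmatrix}\right)$, with $0<|h|<1$.

The rotation \eqref{rot} conjugates $H$ and $G^{-1}$ by the same plane rotation. The two diagonal entries of these submatrices become $1\pm h\sin2t$, and the other diagonal entries of $H$ and $G^{-1}$ do not change. Bringing the loadings back to unit norm multiplies each $[G^{-1}]_{ll}$ by $h_{ll}$. Along the resulting curve only $e_j$ and $e_k$ vary, and
\[
e_j(t)+e_k(t)=\frac e{(1+h\sin2t)^2}+\frac e{(1-h\sin2t)^2}\ge2e+6eh^2\sin^22t .
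\]
This is an ascent curve. So $G$ is diagonal.

\paragraph{End of the proof.}
In both cases a diagonal $G$ gives $L=I_m$. Then \eqref{kkt} shows that $\Gamma=G$, $H=I_m$ and $Cz_j=g_{jj}z_j$. If $Z$ is not an SVD solution, there is a unit eigenvector $v$ of $C$, orthogonal to all the loadings, whose eigenvalue $\lambda$ exceeds some $g_{jj}$. Replace $z_j$ by $\cos t\,z_j+\sin t\,v$. The components remain orthogonal, so by \eqref{exact} the objective increases by $(\lambda-g_{jj})\sin^2t$. This contradicts stationarity. \qed

\subsection{Proof of Theorem \ref{thm:local} for the weighted and damped variances}\label{app:opt}

Both cases follow from one lemma.

\begin{Lemma}\label{lem:psi}
Let $\psi_1,\dots,\psi_m$ be smooth and convex, with $\psi_j'>0$, on an open interval containing $[0,\lambda_1]$. Let $Z$ be second order stationary for
\[
\Psi(Z)=\max_X\sum_j\psi_j\big(\langle Az_j,x_j\rangle^2\big).
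\]
\begin{enumerate}
\item If $\psi_j(q)=w_jq$, then $\Psi(Z)=\sum_jw_j\lambda_j$. If moreover the weights are strictly decreasing, $Z$ is an ordered SVD solution.
\item If all the $\psi_j$ equal one function $\psi$ with $\psi''>0$, then $Z$ is an SVD solution.
\end{enumerate}
\end{Lemma}

\begin{proof}
Let $\mathcal U$ be the range of $A$. The sum to be maximized extends to a convex function on the $n\times m$ matrices of operator norm at most one, and it is unchanged when the columns are projected on $\mathcal U$. Since $\dim\mathcal U\ge m$, the SVD shows that every contraction from $\mathbb R^m$ to $\mathcal U$ is a convex combination of isometric embeddings. So we can fix an optimal $X$ with columns in $\mathcal U$. In particular $A^Tx_j\ne0$.

If $z_j$ made an angle $\theta\in(0,\pi/2]$ with the line of $A^Tx_j$, turning it towards this line would replace the factor $\cos^2\theta$ in $\langle Az_j,x_j\rangle^2$ by $\cos^2(\theta-t)$, which gives an ascent curve. So, after changing the signs of some $x_j$, we have $z_j=A^Tx_j/\|A^Tx_j\|$.

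Let $K$ be the restriction of $AA^T$ to $\mathcal U$, and $g(X)=\sum_j\psi_j(x_j^TKx_j)$. A smooth curve $X(t)$ through $X$ with columns in $\mathcal U$ yields the smooth curve $z_j(t)=A^Tx_j(t)/\|A^Tx_j(t)\|$. It satisfies $\Psi(Z(t))\ge g(X(t))$, with equality at $t=0$. Hence $g$ has no ascent curve at $X$.

Put $c_j=\psi_j'(x_j^TKx_j)>0$ and $N=\sum_jc_jx_jx_j^T$, acting on $\mathcal U$. By convexity, for every skew-symmetric $\Omega$ on $\mathcal U$,
\begin{equation}\label{lin}
g(e^{t\Omega}X)-g(X)\ge\tr(Ke^{t\Omega}Ne^{-t\Omega})-\tr(KN).
\end{equation}
We now argue as in \citet{Bro91}. The derivative of the right side at $t=0$ is $\tr(\Omega(NK-KN))$. It must vanish for all $\Omega$, so $K$ and $N$ commute. Take a common orthonormal eigenbasis, with eigenvalues $\alpha_i$ for $K$ and $\beta_i$ for $N$. For the rotation in the plane of the basis vectors $i$ and $k$, the right side of \eqref{lin} is $-(\alpha_i-\alpha_k)(\beta_i-\beta_k)\sin^2t$. Thus $(\alpha_i-\alpha_k)(\beta_i-\beta_k)\ge0$ for all $i,k$, and the basis can be numbered so that both sequences are nonincreasing. In particular $\spann\{X\}$, which is the range of $N$, is invariant under $K$ and carries the eigenvalues $\lambda_1,\dots,\lambda_m$.

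In case 1 this gives $\Psi(Z)=\tr(KN)=\sum_jw_j\lambda_j$. If the weights are distinct, the eigenspace of $N$ for $w_j$ is the line of $x_j$. So $Kx_j=\lambda_jx_j$, and $Z$ is an ordered SVD solution.

In case 2 let $B=X^TKX$. Commutation gives $(c_j-c_k)b_{jk}=0$. If $b_{jk}\ne0$ for some $j\ne k$, then $c_j=c_k$, and so $b_{jj}=b_{kk}=:b$. Rotating $x_j,x_k$ by the angle $t$ increases $g$ by
\[
\psi(b+b_{jk}\sin2t)+\psi(b-b_{jk}\sin2t)-2\psi(b)=4\psi''(b)\,b_{jk}^2t^2+o(t^2),
\]
which is impossible. So $B$ is diagonal, the $x_j$ are eigenvectors of $K$ for $\lambda_1,\dots,\lambda_m$ in some order, and $Z$ is an SVD solution.
\end{proof}

\paragraph{Weighted variance.}
A global maximizer exists by compactness, and it is second order stationary. So by Lemma~\ref{lem:psi} the maximum is $\sum_jw_j\lambda_j$, and all second order stationary points attain it. The ordered SVD solutions attain it too. Together with the last assertion of case 1 of the lemma, this proves point 1 of the theorem.

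\paragraph{Damped variance.}
By Lemma~\ref{lem:new}, it is enough to find an ascent curve at any admissible $Z$ which is not an SVD solution. Fix $s=\vdamp(AZ)$ and $\rho=s/\epsilon$, and make the change of variables
\[
\tilde A=A(\rho I_p+C)^{-1/2},\qquad\tilde z=\frac{(\rho I_p+C)^{1/2}z}{(\rho+\|Az\|^2)^{1/2}} .
\]
The map $z\mapsto\tilde z$ is a diffeomorphism of the unit sphere which fixes the eigenvectors of $C$. The eigenvalues $\lambda_i/(\rho+\lambda_i)$ of $\tilde A^T\tilde A$ are smaller than $1$ and strictly increasing in $\lambda_i$. Hence $A$ and $\tilde A$ have the same SVD solutions, and $\tilde Z$ is not one of them.

Let $\psi(q)=q/(\epsilon(1-q))$, for which $\psi',\psi''>0$ on $q<1$. For unit vectors $z$ and $x$ we have $\langle\tilde A\tilde z,x\rangle^2=\langle Az,x\rangle^2/(\rho+\|Az\|^2)$, and therefore
\[
\psi\big(\langle\tilde A\tilde z,x\rangle^2\big)=\frac{\langle Az,x\rangle^2}{s+\epsilon\,\big(\|Az\|^2-\langle Az,x\rangle^2\big)} .
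\]
So, for this fixed $s$, the function $\varphi(s,A\,\cdot)$ is the function $\Psi$ of Lemma~\ref{lem:psi} for $\tilde A$, written in the new variables. Case 2 of the lemma provides a smooth curve through $Z$ with $\varphi(s,AZ(t))\ge1+ct^2$ for small $t>0$. Finally $s'\varphi(s',Y)$ is nondecreasing in $s'$, so $\varphi\big(s(1+ct^2),AZ(t)\big)\ge1$. This means $\vdamp(AZ(t))\ge s+sct^2$. \qed

\subsection{Proof of Proposition \ref{prop:up}}\label{app:up}

Take $A$ of rank $m$ with $\sigma_j=\tau^j$ for $j\le m$, where $0<\tau<1$. Complete a given SVD solution to an orthonormal eigenbasis $\bar z_1,\dots,\bar z_p$ of $C$, with eigenvalues $s_1^2,\dots,s_p^2$ and $s_k\ge0$. Thus $s_k=0$ for $k>m$. Nearby loadings are obtained by normalizing the vectors $\bar z_j+\sum_{k\ne j}\xi_{kj}\bar z_k$. For $G=Z^TCZ=P^2$ and distinct $j,k\le m$,
\[
g_{jj}=s_j^2+\sum_{l\ne j}(s_l^2-s_j^2)\xi_{lj}^2+O(|\xi|^3),\qquad
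p_{jk}=\frac{s_j^2\xi_{jk}+s_k^2\xi_{kj}}{s_j+s_k}+O(|\xi|^2).
\]
Since $p_{jj}^2=g_{jj}-\sum_{k\ne j}p_{jk}^2$, the objective has no linear term in $\xi$. Its quadratic part is the sum of the terms $-w_js_j^2\xi_{kj}^2$ for $j\le m<k$, and of the forms
\[
Q_{jk}=(s_j^2-s_k^2)(w_k\xi_{jk}^2-w_j\xi_{kj}^2)-(w_j+w_k)\frac{(s_j^2\xi_{jk}+s_k^2\xi_{kj})^2}{(s_j+s_k)^2}
\]
for the pairs $j,k\le m$ with $s_j>s_k$. These terms involve disjoint sets of variables. As $\tau\to0$ we have $s_k/s_j\to0$, and $Q_{jk}/s_j^2$ tends to $-w_j(\xi_{jk}^2+\xi_{kj}^2)$. So for small $\tau$ the Hessian is negative definite at each of the finitely many SVD solutions. The value there is $\sum_jw_js_j^2$, which depends on the order unless the weights are all equal. \qed

\subsection{Proof of Theorem \ref{thm:stab}}\label{app:stab}

\paragraph{A decomposition of the deficit.}
We use dual variables for the assignment of eigenvalues to weights, chosen so as to leave as much slack as possible in column $j$. Let $\omega_l=w_l$ for $l<j$ and $\omega_l=w_{l+1}$ for $l\ge j$. For $i\le p$ and $k\le m$ put
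\[
\nu_i=\sum_{l=i}^{p-1}\omega_l(\lambda_l-\lambda_{l+1}),\qquad\eta_{ik}=\nu_i-\nu_k-w_k(\lambda_i-\lambda_k).
\]
Then $\nu_i\ge0$, $\nu_i=0$ for $i\ge m$, and $\eta_{kk}=0$. Also
\[
\eta_{ik}=\sum_{l=i}^{k-1}(\omega_l-w_k)(\lambda_l-\lambda_{l+1})\ \ (i<k),\qquad
\eta_{ik}=\sum_{l=k}^{i-1}(w_k-\omega_l)(\lambda_l-\lambda_{l+1})\ \ (i>k).
\]
Since $w_{l+1}\le\omega_l\le w_l$, all the $\eta_{ik}$ are nonnegative. The same formulas give
\begin{equation}\label{slack}
\eta_{ij}\ge(w_{j-1}-w_j)(\lambda_i-\lambda_j)\ \ (i<j),\qquad\eta_{ij}\ge\Delta_{j,j+1}\ \ (i>j).
\end{equation}
For $k\in\mathcal N_j$ they give $\eta_{kj}=\Delta_{jk}$, and $\eta_{jk}=0$ if $k\le m$.

Let $X$ have its columns in the range of $A$. Set $x_{ik}=\langle u_i,x_k\rangle$ for $i\le r$, and $x_{ik}=0$ for $i>r$. From $\sum_ix_{ik}^2=1$ and $\|A^Tx_k\|^2=\sum_i\lambda_ix_{ik}^2$ we obtain the identity
\begin{equation}\label{identity}
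\sum_kw_k\big(\lambda_k-\langle Az_k,x_k\rangle^2\big)=\sum_{i<m}\nu_i\Big(1-\sum_kx_{ik}^2\Big)+\sum_kT_k ,
\end{equation}
where
\[
T_k=\sum_i\eta_{ik}x_{ik}^2+w_k\big(\|A^Tx_k\|^2-\langle Az_k,x_k\rangle^2\big).
\]
All the terms on the right of \eqref{identity} are nonnegative.

\paragraph{Upper bound in \eqref{modulus}.}
Let $\delta(Z)\le\delta<\Delta_j$. As in the proof of Lemma~\ref{lem:psi}, there is an optimal $X$ with columns in the range of $A$, and for it \eqref{identity} gives $T_j\le\delta$. Put $\zeta_i=\langle z_j,v_i\rangle$ and $h_i=w_j\lambda_i+\eta_{ij}$. By \eqref{slack}, $\eta_{ij}>\delta$ for $i\ne j$. Also $h_j=w_j\lambda_j\ge\Delta_{j,j+1}>\delta$. The inequality $T_j\le\delta$, followed by the Cauchy--Schwarz inequality, reads
\begin{equation}\label{cs}
\sum_i(h_i-\delta)x_{ij}^2\le w_j\Big(\sum_i\sigma_i\zeta_ix_{ij}\Big)^2\le\Big(\sum_i(h_i-\delta)x_{ij}^2\Big)\sum_i\frac{w_j\lambda_i\zeta_i^2}{h_i-\delta}.
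\end{equation}
The last sum is therefore at least $1=\sum_i\zeta_i^2$. This can be rewritten as
\begin{equation}\label{secular}
\frac{\delta}{w_j\lambda_j-\delta}\,\zeta_j^2\ge\sum_{i\ne j}\frac{\zeta_i^2}{q_i},\qquad q_i=1+\frac{w_j\lambda_i}{\eta_{ij}-\delta}.
\end{equation}
For $i>j$, \eqref{slack} gives $q_i\le q_{j+1}$. For $i<j$ it gives $q_i\le q_{j-1}$, because $\lambda/\big((w_{j-1}-w_j)(\lambda-\lambda_j)-\delta\big)$ is decreasing for $\lambda\ge\lambda_{j-1}$. So the sum in \eqref{secular} is at least $\sin^2\theta_j/\max_{k\in\mathcal N_j}q_k$. As $\zeta_j^2=\cos^2\theta_j$, this is the required bound.

\paragraph{The bound is attained.}
Let $k\in\mathcal N_j$ maximize $q_k$. Take $z_j=\cos\theta\,v_j+\sin\theta\,v_k$, with $\tan^2\theta$ equal to the right side of \eqref{modulus}. Then \eqref{secular} is an equality. Take the unit vector $x_j$ with $x_{ij}$ proportional to $\sigma_i\zeta_i/(h_i-\delta)$. Both inequalities in \eqref{cs} become equalities, so $T_j=\delta$.

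If $k\le m$, let $x_k$ be a unit vector of $\spann\{u_j,u_k\}$ orthogonal to $x_j$, and let $z_k=A^Tx_k/\|A^Tx_k\|$. Then $T_k=0$ because $\eta_{jk}=\eta_{kk}=0$. For the other indices $l\le m$ take $x_l=u_l$ and $z_l=v_l$, so that $T_l=0$. The vectors $u_i$, $i<m$, all belong to $\spann\{X\}$, so the first sum on the right of \eqref{identity} vanishes. Hence $\delta(Z)\le\delta$, and \eqref{modulus} is proved.

For $k\in\mathcal N_j$, exchange $v_j$ and $v_k$ in the list $v_1,\dots,v_p$ and keep the first $m$ vectors. The components are orthogonal, the deficit is $\Delta_{jk}$, and $\theta_j=\pi/2$. This settles the case $\delta\ge\Delta_j$.

\paragraph{The constant $\kappa_j$.}
Let $\kappa_j$ be as in the statement, and note that $\kappa_j\le\Delta_j$. So we only need to consider $\delta=\delta(Z)<\Delta_j$ and $\theta_j>0$. By \eqref{modulus},
\[
\frac{\delta}{\sin^2\theta_j}\ge\min_{k\in\mathcal N_j}f_k(\delta),\qquad f_k(\delta)=h_j-w_j\lambda_k\,\frac{h_j-\delta}{h_k-\delta},
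\]
and equality is attained for each $\delta\in(0,\Delta_j)$. We have $h_k-h_j=w_k(\lambda_k-\lambda_j)$. So $f_{j+1}$ is nonincreasing on $[0,\Delta_{j,j+1})$, with limit $\Delta_{j,j+1}$ at the right end. Likewise $f_{j-1}$ is nondecreasing, and $f_{j-1}(0)$ is the second term in \eqref{kappa}. This proves $\delta(Z)\ge\kappa_j\sin^2\theta_j(Z)$. No larger constant is possible, as shown by the exchange of $v_j$ and $v_{j+1}$ for the first term, and by the limit $\delta\to0$ for the second. \qed

\begin{thebibliography}{99}

\bibitem[Baldi and Hornik(1989)]{BH89}
P.~Baldi and K.~Hornik. Neural networks and principal component analysis: learning from examples without local minima. \emph{Neural Networks}, 2:53--58, 1989.

\bibitem[Bao et~al.(2020)]{BLSG20}
X.~Bao, J.~Lucas, S.~Sachdeva and R.~Grosse. Regularized linear autoencoders recover the principal components, eventually. arXiv:2007.06731, 2020.

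\bibitem[Belavkin(1975)]{Bel75}
V.~P. Belavkin. Optimal multiple quantum statistical hypothesis testing. \emph{Stochastics}, 1:315--345, 1975.

\bibitem[Brockett(1991)]{Bro91}
R.~W. Brockett. Dynamical systems that sort lists, diagonalize matrices, and solve linear programming problems. \emph{Linear Algebra Appl.}, 146:79--91, 1991.

\bibitem[Chavent and Chavent(2017)]{CC17}
M.~Chavent and G.~Chavent. Optimal projected variance group-sparse block PCA. arXiv:1705.00461, 2017.

\bibitem[Chavent and Chavent(2024)]{CC24}
M.~Chavent and G.~Chavent. From explained variance of correlated components to PCA without orthogonality constraints. arXiv:2402.04692, 2024.

\bibitem[Fan(1949)]{Fan49}
K.~Fan. On a theorem of Weyl concerning eigenvalues of linear transformations I. \emph{Proc. Natl. Acad. Sci. USA}, 35:652--655, 1949.

\bibitem[Gemp et~al.(2021)]{GMVG21}
I.~Gemp, B.~McWilliams, C.~Vernade and T.~Graepel. EigenGame: PCA as a Nash equilibrium. \emph{ICLR}, 2021. arXiv:2010.00554.

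\bibitem[Guttman(1953)]{Gut53}
L.~Guttman. Image theory for the structure of quantitative variates. \emph{Psychometrika}, 18:277--296, 1953.

\bibitem[Hauser and Eftekhari(2018)]{HE18}
R.~A. Hauser and A.~Eftekhari. PCA by optimisation of symmetric functions has no spurious local optima. arXiv:1805.07459, 2018.

\bibitem[Mochon(2006)]{Moc06}
C.~Mochon. Family of generalized ``pretty good'' measurements and the minimal-error pure-state discrimination problems for which they are optimal. \emph{Phys. Rev. A}, 73:032328, 2006.

\bibitem[Shen and Huang(2008)]{SH08}
H.~Shen and J.~Z. Huang. Sparse principal component analysis via regularized low rank matrix approximation. \emph{J. Multivariate Anal.}, 99:1015--1034, 2008.

\bibitem[Singal and Ghosh(2014)]{SG14}
T.~Singal and S.~Ghosh. Minimum error discrimination for an ensemble of linearly independent pure states. arXiv:1407.5389, 2014.

\bibitem[Vu and Lei(2013)]{VL13}
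V.~Q. Vu and J.~Lei. Minimax sparse principal subspace estimation in high dimensions. \emph{Ann. Statist.}, 41:2905--2947, 2013.

\bibitem[Yuen et~al.(1975)]{YKL75}
H.~P. Yuen, R.~S. Kennedy and M.~Lax. Optimum testing of multiple hypotheses in quantum detection theory. \emph{IEEE Trans. Inform. Theory}, 21:125--134, 1975.

\bibitem[Zou et~al.(2006)]{ZHT06}
H.~Zou, T.~Hastie and R.~Tibshirani. Sparse principal component analysis. \emph{J. Comput. Graph. Statist.}, 15:265--286, 2006.

\end{thebibliography}

\end{document}
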